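\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pom}{P_M^{\bo}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lonk}{\xrightarrow[k\to\infty]{\mathrm{D}}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}

\title{A short proof of the central limit theorem for the empirical\\
Palm mark distribution of $\beta$-mixing marked point processes}
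\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Heinrich, L\"uck and Schmidt proved that the empirical mark distribution of a
stationary $\beta$-mixing marked point process, observed in growing convex
windows, is asymptotically normal. We give a short, self-contained proof of
their theorem. A telescoping identity writes the error in the differential
equation of the Gaussian characteristic function as a single series. One
covariance inequality shows both that this series has a summable majorant and
that each of its terms tends to zero. The proof needs no blocks, no truncation,
no fourth-order covariance sums and no ergodic theorem. It uses only one of the
two mixing rates of the original statement, and its main estimate holds for all
bounded Borel windows.

\medskip\noindent
{\it MSC 2020}: Primary 60F05, 60G55; Secondary 60G60, 62G20
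\end{abstract}

\section{Introduction}

In a marked point process (MPP) each point of a random pattern carries a label,
such as a size or a direction. The law of the label of a typical point is the
Palm mark distribution $\pom$, which is estimated by the relative frequencies
of the marks seen in a window $W_k$. When marks depend on each other and on the
locations, inference on $\pom$ requires a central limit theorem (CLT) for
spatially dependent sums. Heinrich, L\"uck and Schmidt
\cite[Theorem~3.1]{HLS12} obtained such a theorem under a $\beta$-mixing
condition, for all increasing convex windows whose inradii tend to infinity. It
is the basis of their $\chi^2$-tests, and the journal article \cite{HLS14}
refers to \cite{HLS12} for its proof. That proof discards a boundary layer,
truncates the summands, fits Bernstein blocks to the John ellipsoid of $W_k$,
and applies the Berry--Esseen bound. Our aim is to prove the same theorem by a
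much shorter argument.

The simplest earlier route to CLTs of this kind that we know is Bolthausen's
\cite{Bol82}, which rests on Stein's method \cite{Ste72}; see also
\cite{Tak83}, and \cite[Section~3]{PDL19} for a detailed version for point
processes. It avoids blocks, but still has several stages. One truncates the
summands, chooses a neighbourhood radius that balances the window size against
the mixing rate, and splits the error into three terms. One of these terms
requires summing covariances over quadruples of sites. At the end the
truncation is removed. Dedecker \cite{Ded98} proved a CLT for stationary fields
under weaker assumptions by a longer argument, based on Lindeberg's method and
the ergodic theorem. In view of these general results, the point of the present
note is the proof, and not the slight weakening of the hypotheses of
\cite{HLS12} that comes with it.

We use two known devices. The first is an approximate differential equation for
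the characteristic function, which is Tikhomirov's form \cite{Tik80} of Stein's
method. The second is to remove the summands from a test function one at a
time, in the order of their distance from a given site. This is familiar from
Rio \cite{Rio97} and Dedecker \cite{Ded98}, and from the Gaussian approximation
bounds of Delyon \cite{Del09}. Our simplification lies in the treatment of the
resulting terms. Each is the expectation of a product $UU'H$, where $U$ and
$U'$ are the contributions of two unit cubes and $H$ is bounded. Grouped as
$U\cdot(U'H)$, it is small when the cubes are far apart. Grouped as
$(UU')\cdot H$, it is small for a fixed pair of cubes when the argument of the
characteristic function is near zero. Dominated convergence then does the rest.
No auxiliary parameter has to be tuned to the window. Cubes cut by the boundary
are treated like all others in this estimate, and a singular limit needs no
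separate discussion.

Section~\ref{sec:mpp} fixes the notation and proves the covariance inequality.
The results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:examples} records two further
situations covered by the same argument.

\section{Stationary marked point processes}\label{sec:mpp}

Let $X_M=\sum_{n\ge1}\delta_{(X_n,M_n)}$ be an MPP on $\R^d$ with marks in a
Polish space $\M$, and put $X(B)=X_M(B\times\M)$. We assume that $X_M$ is
\emph{stationary}, so that a common translation of all $X_n$ preserves its law,
and that its intensity $\lambda=\E X([0,1)^d)$ is positive and finite. We write
$|B|$ for the volume of a Borel set $B$, $\|x\|$ and $|x|_\infty$ for the
Euclidean and the maximum norm, $B(x,r)$ for a closed Euclidean ball, and
$\|F\|_q$ for the $L^q$-norm of a random variable. Further,
\[
K_a=[-a,a]^d\quad(a>0)\qquad\text{and}\qquad
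E_z=[-\tfrac12,\tfrac12)^d+z\quad(z\in\Z^d).
\]

\subsection{Palm mark distribution}

By stationarity there is a probability measure $\pom$ on $\M$, the \emph{Palm
mark distribution}, with
\begin{equation}\label{palm}
\E X_M(B\times C)=\lambda\,|B|\,\pom(C)
\end{equation}
for all bounded Borel sets $B\subset\R^d$ and all Borel sets $C\subset\M$.

\begin{Def}
A \emph{convex averaging sequence} (CAS) is an increasing sequence of compact
convex sets $W_k\subset\R^d$ that contain balls $B(x_k,\varrho_k)$ with
$\varrho_k\to\infty$.
\end{Def}

\subsection{$\beta$-mixing coefficient and covariance inequality}

For two $\sigma$-algebras $\mathcal F,\mathcal G$ of events let
\[
\beta(\mathcal F,\mathcal G)=\frac12\sup\sum_{i,j}
\bigl|\PP(A_i\cap A_j')-\PP(A_i)\PP(A_j')\bigr|,
\]
where $\{A_i\}\subset\mathcal F$ and $\{A_j'\}\subset\mathcal G$ range over the
finite partitions of the sample space. Let $\A(B)$ be the $\sigma$-algebra
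generated by the marked points located in $B$, and abbreviate
\[
\beta_a(r)=\beta\bigl(\A(K_a),\A(\R^d\setminus K_r)\bigr),
\qquad r\ge a\ge\tfrac12 .
\]
For $\delta>0$ put $p=2+\delta$ and $\kappa=\delta/(2+\delta)=1-2/p$. The
hypothesis of \cite{HLS12} is the following.

\medskip\noindent
{\bf Condition $\beta(\delta)$:} $\E X(K_{1/2})^{p}<\infty$, and there are
non-increasing functions $\beta^*,\beta^{**}$ on $[\frac12,\infty)$ such that
\begin{align}
\beta_a(a+b)&\le\beta^*(b)\quad(\tfrac12\le a\le b),
&&\int_1^\infty r^{d-1}\beta^*(r)^\kappa\,\dd r<\infty,\label{star}\\
\beta_a(a+b)&\le a^{d-1}\beta^{**}(b)\quad(\tfrac12\le b\le a),
&&\lim_{r\to\infty}r^{2d-1}\beta^{**}(r)=0.\label{starstar}
\end{align}

Since $\beta^*$ is monotone and $\beta_a(r)\le\beta^*(r-a)$ for $r\ge2a$, the
moment condition and \eqref{star} give
\begin{equation}\label{hyp}
\E X(K_{1/2})^{p}<\infty,\qquad
\sum_{n\ge1}n^{d-1}\beta_{1/2}(n)^\kappa<\infty,\qquad
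\lim_{r\to\infty}\beta_a(r)=0\ \text{ for each }a .
\end{equation}
We shall use only \eqref{hyp}. Mixing enters through the following inequality,
which goes back to Yoshihara \cite{Yos76}. For complex random variables we set
$\Cov(F,G)=\E(FG)-\E F\,\E G$.

\begin{Lemma}\label{lem:cov}
Let $q,q'\in[1,\infty]$ satisfy $1/q+1/q'=2/p$. If $F\in L^q$ is
$\mathcal F$-measurable and $G\in L^{q'}$ is $\mathcal G$-measurable, then
\[
|\Cov(F,G)|\le2\,\|F\|_q\,\|G\|_{q'}\,\beta(\mathcal F,\mathcal G)^\kappa .
\]
\end{Lemma}

\begin{proof}
Let $\mu$ be the law of $(F,G)$, let $\nu$ be the product of its marginals, and
let $\tau=|\mu-\nu|\le\mu+\nu$. Finite unions of measurable rectangles form a
generating algebra, so the total mass of $\tau$ is at most
$2\beta(\mathcal F,\mathcal G)$. H\"older's inequality with exponents
$q,q',1/\kappa$ yields
\[
|\Cov(F,G)|\le\int|x|\,|y|\,\tau(\dd(x,y))
\le2^{1/q}\|F\|_q\cdot2^{1/q'}\|G\|_{q'}\cdot
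\bigl(2\beta(\mathcal F,\mathcal G)\bigr)^\kappa.\qedhere
\]
\end{proof}

\section{Results}\label{sec:results}

\subsection{Central limit theorem}

For a CAS $\{W_k\}$ and a Borel set $C\subset\M$ define
\[
Y_k(C)=\frac1{\sqrt{|W_k|}}\sum_{n\ge1}\ind_{W_k}(X_n)
\bigl(\ind_C(M_n)-\pom(C)\bigr).
\]
Under Condition $\beta(\delta)$, the next two statements are Theorem~3.1 and
Corollary~3.2 of \cite{HLS12}.

\begin{Th}\label{th:clt}
Suppose that, for some $\delta>0$, the stationary MPP $X_M$ satisfies Condition
$\beta(\delta)$, or merely \eqref{hyp}. Then for every CAS $\{W_k\}$ and all
Borel sets $C_1,\dots,C_\ell\subset\M$ the limits
$\sigma_{ij}=\lim_{k\to\infty}\E\,Y_k(C_i)Y_k(C_j)$ exist, and
\[
\mathbf Y_k=\bigl(Y_k(C_1),\dots,Y_k(C_\ell)\bigr)^\top
\Lonk\mathcal N_\ell(\bo,\mathbf\Sigma).
\]
The covariance matrix $\mathbf\Sigma=(\sigma_{ij})_{i,j=1}^\ell$ of the normal
limit may be singular.
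\end{Th}

The empirical Palm mark distribution is
$(\widehat P_M^{\bo})_k(C)=X_M(W_k\times C)/X(W_k)$, where $0/0=0$.

\begin{Cor}\label{cor:clt}
In the setting of Theorem~\ref{th:clt},
\[
\sqrt{|W_k|}\,\Bigl((\widehat P_M^{\bo})_k(C_j)-\pom(C_j)\Bigr)_{j=1}^\ell
\Lonk\mathcal N_\ell(\bo,\lambda^{-2}\mathbf\Sigma).
\]
\end{Cor}

\noindent{\bf Remark:}
The variants of the hypothesis mentioned in \cite{HLS12,HLS14} are covered as
well. If the first bound in \eqref{star} is imposed only for $a\le b/c_0$, with
a constant $c_0\ge1$, then \eqref{hyp} follows as before. If it is imposed only
for $a=\frac12$, the last part of \eqref{hyp} follows from \eqref{starstar},
because $\beta_a(2b)\le\beta_b(2b)\le b^{d-1}\beta^{**}(b)$ for $b\ge a$.
Finally, $\beta$ may be replaced throughout by
$\alpha(\mathcal F,\mathcal G)=\sup\{|\PP(A\cap A')-\PP(A)\PP(A')|:
A\in\mathcal F,\,A'\in\mathcal G\}$. Indeed, by Davydov's inequality
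\cite[Section~1.2.2]{Dou94}, Lemma~\ref{lem:cov} holds for $\alpha$ with a
larger absolute constant in place of $2$.

\subsection{A uniform estimate for characteristic functions}

Let $g:\M\to\R$ be bounded and measurable with $\int g\,\dd\pom=0$. For a
bounded Borel set $W\subset\R^d$ put
\[
\xi(W)=\sum_{n\ge1}\ind_W(X_n)\,g(M_n)\qquad\text{and}\qquad
L(W)=\#\{z\in\Z^d:E_z\cap W\ne\emptyset\}.
\]
Theorem~\ref{th:clt} will be deduced from an estimate that holds whatever the
shape of the window.

\begin{Th}\label{th:cf}
Assume \eqref{hyp}. There is a function $\omega$, depending only on $g$ and the
law of $X_M$, such that $\omega(u)\to0$ as $u\to0$ and
\[
\Bigl|\,\E e^{\ii u\xi(W)}-e^{-u^2\Var\xi(W)/2}\Bigr|\le L(W)\,u^2\,\omega(u)
\]
for all real $u\ne0$ and all bounded Borel sets $W\subset\R^d$.
\end{Th}

\section{Proofs}\label{sec:proofs}

For a given bounded Borel set $W$ we write
\[
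U_z=\xi(W\cap E_z),\qquad S=\xi(W)=\sum_{z\in\Z^d}U_z,\qquad
\psi(u)=\E e^{\ii uS}.
\]
Only the $L(W)$ cubes that meet $W$ contribute to the sum. By \eqref{palm} and
stationarity, $\E U_z=0$ and $\|U_z\|_p\le c:=\sup|g|\cdot\|X(K_{1/2})\|_p$.

For $y\in\Z^d$ let $\theta_y=\beta_{1/2}(|y|_\infty-1)^\kappa$ if
$|y|_\infty\ge2$, and $\theta_y=1$ otherwise. Then $\sum_y\theta_y<\infty$ by
\eqref{hyp}, and
\begin{equation}\label{basic}
|\E(U_\bo G)|\le2c\,\|G\|_p\,\theta_y\qquad
\text{if $G\in L^p$ is a function of }(U_z:|z|_\infty\ge|y|_\infty).
\end{equation}
For $|y|_\infty\ge2$ this is Lemma~\ref{lem:cov} with $q=q'=p$, since the cubes
$E_z$ in question lie outside $K_{|y|_\infty-1}$. For $|y|_\infty\le1$ it
follows from the Cauchy--Schwarz inequality.

\subsection{Proof of Theorem~\ref{th:cf}}

\noindent{\bf Step 1. Approximate integration by parts}\\[1mm]
We claim that
\begin{equation}\label{claim}
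\varepsilon(u):=\sup_W\frac1{|u|}
\Bigl|\,\E\bigl(U_\bo e^{\ii uS}\bigr)-\ii u\,\psi(u)\,\E(U_\bo S)\Bigr|
\longrightarrow0\qquad\text{as }u\to0,
\end{equation}
where the supremum is over all bounded Borel sets. Enumerate $\Z^d$ so that
$|z|_\infty$ is non-decreasing, and write $z\succ y$ if $z$ comes after $y$. Put
\[
R_y=\sum_{z\succ y}U_z\qquad\text{and}\qquad
H_y=\int_0^1e^{\ii u(R_y+tU_y)}\,\dd t .
\]
The terms $\ii uU_yH_y=e^{\ii u(R_y+U_y)}-e^{\ii uR_y}$ telescope, and their
sum over $y$ is $e^{\ii uS}-1$. As $\E U_\bo=0$, we obtain the identity
\begin{equation}\label{identity}
\E\bigl(U_\bo e^{\ii uS}\bigr)-\ii u\,\psi(u)\,\E(U_\bo S)
=\ii u\sum_{y\in\Z^d}D_y,\qquad
D_y=\E\bigl[U_\bo U_y\,(H_y-\psi(u))\bigr].
\end{equation}
We bound $D_y$ in two ways. First, $G=U_y(H_y-\psi(u))$ is admissible in
\eqref{basic} and $|G|\le2|U_y|$. Hence
\begin{equation}\label{majorant}
|D_y|\le4c^2\,\theta_y\qquad\text{for all $W$ and $u$.}
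\end{equation}

Second, fix $y$ and $r>a:=|y|_\infty+\frac12$, and let
\[
T=\xi(W\setminus K_r),\qquad N=\sup|g|\cdot X(K_r),\qquad
\Delta=\min\{2,|u|N\}.
\]
The cube $E_y$ and all its predecessors lie in $K_a\subset K_r$. Therefore
$S-T$ and $R_y+tU_y-T$ are sums of the terms $g(M_n)$ with $X_n\in K_r$, taken
with weights in $[0,1]$, and both have modulus at most $N$. It follows that
\[
|H_y-e^{\ii uT}|\le\Delta\qquad\text{and}\qquad
|\psi(u)-\E e^{\ii uT}|\le\E\Delta .
\]
The product $U_\bo U_y$ is $\A(K_a)$-measurable, with $|U_\bo U_y|\le N^2$ and
$\|U_\bo U_y\|_{p/2}\le c^2$. Thus Lemma~\ref{lem:cov} with $q=p/2$ and
$q'=\infty$ gives
\begin{equation}\label{termwise}
\begin{split}
|D_y|&\le\E\bigl[N^2(\Delta+\E\Delta)\bigr]
+\bigl|\Cov(U_\bo U_y,e^{\ii uT})\bigr|\\
&\le\E\bigl[N^2(\Delta+\E\Delta)\bigr]+2c^2\beta_a(r)^\kappa .
\end{split}
\end{equation}
The last line does not depend on $W$. Its first term tends to $0$ as $u\to0$ by
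dominated convergence, since $\E N^2<\infty$. Letting $r\to\infty$ afterwards,
we see from \eqref{hyp} that $\sup_W|D_y|\to0$ as $u\to0$, for each $y$. Now
$\varepsilon(u)\le\sum_y\sup_W|D_y|$ by \eqref{identity}, and this series has
the summable majorant \eqref{majorant}. So $\varepsilon$ is bounded and
\eqref{claim} holds.

\bigskip\noindent{\bf Step 2. The differential equation}\\[1mm]
By stationarity, the definition of $\varepsilon(u)$ applied to the set $W-z$
yields
\[
\bigl|\E\bigl(U_ze^{\ii uS}\bigr)-\ii u\,\psi(u)\,\E(U_zS)\bigr|
\le|u|\,\varepsilon(u)\qquad\text{for every }z\in\Z^d .
\]
Sum this over the $L(W)$ cubes that meet $W$. With $v=\E S^2$ and
$\psi'(u)=\ii\,\E(Se^{\ii uS})$ we get
\[
|\psi'(u)+vu\,\psi(u)|\le L(W)\,|u|\,\varepsilon(u).
\]
Since $\psi(0)=1$, integrating the derivative of $e^{vt^2/2}\psi(t)$ shows that
\[
\bigl|\psi(u)-e^{-vu^2/2}\bigr|
=\Bigl|\int_0^ue^{-v(u^2-t^2)/2}\bigl(\psi'(t)+vt\,\psi(t)\bigr)\,\dd t\Bigr|
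\le L(W)\,u^2\sup_{0<|t|\le|u|}\varepsilon(t).
\]
We take the last supremum as $\omega(u)$. \qed

\subsection{Proof of Theorem~\ref{th:clt}}

Fix $s\in\R^\ell$ and choose $g=\sum_{j=1}^\ell s_j(\ind_{C_j}-\pom(C_j))$, so
that $s^\top\mathbf Y_k=\xi(W_k)/\sqrt{|W_k|}$.

\bigskip\noindent{\bf Step 1. Counting cubes}\\[1mm]
For $y\in\Z^d$ let $L_k(y)$ be the number of $z\in\Z^d$ with
$E_z\cup E_{z+y}\subset W_k$. Put $h=(\sqrt d+\|y\|)/\varrho_k$, and let $k$ be
so large that $h<1$. By convexity, the dilates $W_k^t=x_k+t(W_k-x_k)$, $t\ge0$,
satisfy $W_k^t+B(\bo,h\varrho_k)\subset W_k^{t+h}$. Hence each cube $E_z$ that
meets $W_k^{1-h}$ is counted by $L_k(y)$, and each cube that meets $W_k$ lies in
$W_k^{1+h}$. Comparing volumes, we find
\begin{equation}\label{count}
(1-h)^d\,|W_k|\le L_k(y)\le L(W_k)\le(1+h)^d\,|W_k| .
\end{equation}
So both $L_k(y)/|W_k|$ and $L(W_k)/|W_k|$ tend to $1$.

\bigskip\noindent{\bf Step 2. Passage to the limit}\\[1mm]
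With $W=W_k$ we have
\[
\E(s^\top\mathbf Y_k)^2=\sum_{y\in\Z^d}\ \frac1{|W_k|}
\sum_{z:\,E_z\cap W_k\ne\emptyset}\E(U_zU_{z+y}).
\]
Each of the $L(W_k)$ terms of the inner sum has modulus at most $2c^2\theta_y$,
by \eqref{basic} and stationarity. At least $L_k(y)$ of them are equal to
$\E\,\xi(E_\bo)\xi(E_y)$. By \eqref{count} and dominated convergence,
\[
\lim_{k\to\infty}\E(s^\top\mathbf Y_k)^2
=\sum_{y\in\Z^d}\E\,\xi(E_\bo)\xi(E_y).
\]
As $s$ is arbitrary, polarization shows that the limits $\sigma_{ij}$ exist and
that this limit equals $s^\top\mathbf\Sigma s$. Finally, Theorem~\ref{th:cf}
with $u=|W_k|^{-1/2}$ gives
\[
\Bigl|\,\E e^{\ii s^\top\mathbf Y_k}-e^{-\E(s^\top\mathbf Y_k)^2/2}\Bigr|
\le\frac{L(W_k)}{|W_k|}\;\omega\bigl(|W_k|^{-1/2}\bigr)\longrightarrow0 .
\]
Thus $\E e^{\ii s^\top\mathbf Y_k}\to e^{-s^\top\mathbf\Sigma s/2}$ for every
$s\in\R^\ell$, and L\'evy's continuity theorem finishes the proof. \qed

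\subsection{Proof of Corollary~\ref{cor:clt}}

Lemma~\ref{lem:cov}, applied to the counts $X(W_k\cap E_z)$ as in
\eqref{basic}, gives
\[
\Var X(W_k)\le2\,\|X(K_{1/2})\|_p^2\;L(W_k)\sum_y\theta_y=O(|W_k|).
\]
Hence $X(W_k)/|W_k|\to\lambda>0$ in probability. On the event $\{X(W_k)>0\}$
the vector in the corollary equals $\mathbf Y_k\,|W_k|/X(W_k)$, so Slutsky's
lemma applies. \qed

\section{Examples}\label{sec:examples}

\subsection{$m$-dependent marked point processes}

Suppose that $\A(B)$ and $\A(B')$ are independent whenever $B$ and $B'$ are
more than $m$ apart in the maximum norm. As noted in
\cite[Section~5.1]{HLS12}, the CLT then requires only
$\E X(K_{1/2})^2<\infty$. The proofs above cover this case with $p=2$ and
without Lemma~\ref{lem:cov}. Indeed, \eqref{basic} holds with
$\theta_y=\ind\{|y|_\infty\le m+1\}$, and the covariance in \eqref{termwise}
vanishes for $r>a+m$.

\subsection{Non-convex windows}

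Assume \eqref{hyp}, and let $W_k$ be any bounded Borel sets such that
$v_k=\Var\xi(W_k)\to\infty$ and $L(W_k)=O(v_k)$. Taking $u=t/\sqrt{v_k}$ in
Theorem~\ref{th:cf} shows that $\xi(W_k)/\sqrt{v_k}$ is asymptotically standard
normal. The sets need not be nested or connected, and their boundaries need not
be small compared with their volumes.

\end{document}
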